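\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Tight Bounds on the Best Global Model of Smooth Convex Federated Learning with Random Scheduling and a Fixed Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latency constrained federated learning (FL) is often judged by the best global model that it produces. Shi \emph{et al.} bounded the expected reciprocal of that model's loss gap under uniformly random device scheduling and a fixed learning rate $\eta$, and their bound has an error floor of order $\sqrt{\eta}$. In this paper, we determine how far the bound can be improved. We assume convex $\beta$-smooth losses, equal dataset sizes, $\tau$ exact gradient steps per round with $\eta\tau\beta\le1$, and gradient divergence at most $\beta R$, where $R$ bounds the distance to an optimum. First, when all global models stay within distance $R$, we find the worst-case gap up to universal constants for every number of rounds $K\ge2$, devices, and scheduled devices. For small $\eta$ and partial participation, the gap stays at order $\eta$ until $\ln K$ reaches order $1/\eta$, then decays as $\sqrt{\eta/\ln K}$, and stops at order $\eta^2$. Second, when only the initial model is within distance $R$, this decay may never begin. As $\eta\to0$, the worst-case gap of the best model of an \emph{infinite} run is $(\frac12+o(1))\eta\tau\sigma^2$, where $\sigma^2>0$ is the scheduling variance. Both results hold for the reciprocal criterion and for the expected gap.
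\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{uch} of the data used for machine learning is produced by wireless devices and is too costly or too private to upload. Federated learning (FL) \cite{mcmahan} leaves the data in place. In each round, a base station (BS) schedules some devices, lets them update the current model locally, and averages the results. A round with few devices is short but noisy, so a scheduler with a time budget needs to know how much accuracy this noise costs.

Shi \emph{et al.} \cite{shi} address the question for the \emph{best} global model of the run. Extending \cite{wang}, they bound the expected reciprocal of its loss gap under random scheduling, and they use the bound as the objective of their scheduler. For a fixed learning rate $\eta$, the guaranteed gap tends to a floor of order $\sqrt\eta$. However, it is not clear what the true floor is. The noise that harms a typical model also gives the BS many different models to choose from. Moreover, there are finitely many scheduling decisions, so a long run contains every favorable finite schedule.

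Several lines of work come close to this question. Standard analyses of federated averaging give a sampling floor of order $\eta$ and a local drift floor of order $\eta^2$ \cite{scaffold,woodworth}. For randomized incremental subgradient methods, an almost sure bound of order $\eta$ on the best iterate goes back to \cite{nedic}. Lower bounds for stochastic gradient descent (SGD) and federated averaging are proved in \cite{ding,glasgow,patel}. Nevertheless, they concern the last or an averaged iterate, and a bound on the expected error of each iterate does not bound the expected minimum from below. The authors of \cite{drori} do bound the smallest gradient norm of a run, but with noise models, such as Gaussian noise, that are not generated by a fixed set of devices. Another series of work obtains floors of order $\eta^2$ by reshuffling the data or the devices \cite{mishchenko,malinovsky}, with lower bounds for arbitrary orders in \cite{rajput,cha}. These results change the scheduler. They do not say whether, or when, the best model under independent random scheduling reaches the same level.

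In this paper, we answer this question for smooth convex losses, equal dataset sizes and exact local gradients, in the parameter range \eqref{range}. Our contributions are as follows.
\begin{itemize}
\item For runs that stay within a given distance of an optimum, we prove upper and lower bounds on the worst-case gap that match up to universal constants. Keeping the best model gains at most a constant factor over the standard guarantee for exponentially many rounds. After that, the sampling term decays as $1/\sqrt{\ln K}$ in the number of rounds $K$, down to the order known for reshuffling.
\item When only the initial distance is bounded, we construct an example in which, with probability close to one, no global model ever falls below order $\eta$. The example attains the exact constant of the standard upper bound as $\eta\to0$. For two devices it has three model parameters. No such example has a bounded set of optimal models.
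\end{itemize}

The proofs use several known ideas. The shifted comparison sequence comes from \cite{mishchenko,malinovsky}, and our change of measure uses a batch version of the $(1+\beta)$-choice process of \cite{peres}. Turning fluctuations into a bias through a non-quadratic loss is the mechanism of \cite{glasgow,cha}, and the drift of SGD toward flatter regions is studied in \cite{blanc}. To our knowledge, the logarithmic law and the permanent floor with its sharp constant are new.

Section II gives the system model and the problem. Section III states the bounds, Section IV compares them with \cite{shi}, and Section V concludes. The proofs are in the appendices.

\section{System Model}
We consider one BS and $M\ge2$ devices with datasets of equal size. Device $i$ has loss $F_i$, and the global loss $F=\frac1M\sum_iF_i$ has a minimizer $\vec w^*$. The model dimension is finite but arbitrary. Table \ref{notation} lists the main notations.

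\begin{table}[!t]
\caption{Summary of Main Notations}
\label{notation}
\centering
\begin{tabular}{c p{0.62\linewidth}}
\hline
\textbf{Notation} & \textbf{Definition}\\
\hline
$M$; $m$; $m'$ & Number of devices; number scheduled per round; $\min\{m,M-m\}$\\
$\eta$; $\tau$; $s$ & Learning rate; local updates per round; $\eta\tau$\\
$\chi$ & $0$ if $\tau=1$, and $1$ if $\tau\ge2$\\
$\beta$; $\delta$; $R$ & Smoothness; gradient divergence; distance bound\\
$\sigma^2$ & Scheduling variance $\delta^2(M-m)/(m(M-1))$\\
$f(\vec w)$; $\Delta_K$ & Loss gap $F(\vec w)-F(\vec w^*)$; smallest gap in $K$ rounds\\
\hline
\end{tabular}
\end{table}

\subsection{Federated Learning with Random Scheduling}
As in the stationary random policy of \cite{shi}, the scheduled sets $\Pi_1,\Pi_2,\dots$ are independent uniform subsets of size $m$, where $1\le m\le M$. In round $k$,
\begin{equation}
\vec w_{i,k}(0)=\vec w_{k-1},\qquad \vec w_{i,k}(j+1)=\vec w_{i,k}(j)-\eta\nabla F_i(\vec w_{i,k}(j)),\quad 0\le j<\tau,
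\label{local}
\end{equation}
and the new global model is $\vec w_k=\frac1m\sum_{i\in\Pi_k}\vec w_{i,k}(\tau)$.

\begin{assumption}\label{as}
Each $F_i$ is convex, $\rho$-Lipschitz and $\beta$-smooth, and $\norm{\nabla F_i(\vec w)-\nabla F(\vec w)}\le\delta$ for all $\vec w$.
\end{assumption}

We write $s=\eta\tau$, $\chi=\mathbb I\{\tau\ge2\}$, $m'=\min\{m,M-m\}$, and
\begin{equation}
\sigma^2=\frac{M-m}{m(M-1)}\,\delta^2,\qquad\text{so that}\qquad \frac{m'\delta^2}{2m^2}\le\sigma^2\le\frac{\delta^2}{m}\le\frac{M\delta^2}{m^2}.
\label{sigma}
\end{equation}

\subsection{Latency Model}
The wireless link enters only through the number of rounds. If a round with $m$ devices takes time $t(m)$, then a budget $T$ allows $K=\lfloor T/t(m)\rfloor$ rounds, as in problem (P4) of \cite{shi}. We state the bounds in terms of $K$, so they apply to any $t(\cdot)$.

\subsection{Problem Formulation}
Let $f(\vec w)=F(\vec w)-F(\vec w^*)$. The gap of the best global model is
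\[
\Delta_K=\min_{1\le k\le K}f(\vec w_k),\qquad \Delta_\infty=\inf_{k\ge1}f(\vec w_k).
\]
\begin{definition}
An instance consists of losses satisfying Assumption \ref{as}, a minimizer $\vec w^*$, and an initial model $\vec w_0$. It belongs to the class $\mathcal U$ if $\norm{\vec w_0-\vec w^*}\le R$. It belongs to the class $\mathcal B\subset\mathcal U$ if, almost surely, $\norm{\vec w_k-\vec w^*}\le R$ for all $k\ge0$.
\end{definition}

The bound of \cite{shi} contains a parameter $\varphi$ determined by $\max_k\norm{\vec w_k-\vec w^*}$. Treating $\varphi$ as a constant, as is done there, corresponds to the class $\mathcal B$. The class $\mathcal U$ is the usual one in convex optimization. For a class $\mathcal C$, we study
\begin{equation}
\mathsf H_K(\mathcal C)=\sup_{\mathcal C}\frac{1}{\E\{1/\Delta_K\}},\qquad
\mathsf A_K(\mathcal C)=\sup_{\mathcal C}\E\{\Delta_K\},
\end{equation}
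with $1/0=\infty$ and $1/\infty=0$. Thus $1/\mathsf H_K$ is the largest lower bound on the expected reciprocal that is valid on the class. Jensen's inequality gives $\mathsf H_K\le\mathsf A_K$.

We work in the parameter range
\begin{equation}
\beta s\le1,\qquad 0<\delta\le\beta R,\qquad \rho\ge2\beta R.
\label{range}
\end{equation}
Within distance $R$ of $\vec w^*$, local gradients have norm at most $\beta R+\delta$. The last condition therefore says that $\rho$ imposes no further constraint there.

\section{Convergence Limits of the Best Global Model}
\subsection{The Standard Bound}
We begin with a bound of a standard type \cite{scaffold,woodworth}. We include a proof because we need its leading constant.

\begin{lemma}\label{standard}
If Assumption \ref{as} holds, $\eta\le1/\beta$ and $\norm{\vec w_0-\vec w^*}\le R$, then
\[
\Big(\frac1K\sum_{k=1}^K\E f(\vec w_k)\Big)^{1/2}\le\Big(\frac{R^2}{2sK}+\frac{s\sigma^2}{2}+\frac{\chi\beta s^2\delta^2}{2}\Big)^{1/2}+\sqrt{2\beta}\,s(\sigma+\chi\delta).
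\]
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Lemma \ref{standard} describes a model taken from a uniformly random round, and so it also bounds $\E\Delta_K$. The question is how much more is gained by taking the best round.

\subsection{Bounded Trajectories}
\begin{theorem}\label{main}
There are universal constants $c,C>0$ such that, under \eqref{range} and for every $K\ge2$,
\[
c\,\Psi_K\le\mathsf H_K(\mathcal B)\le\mathsf A_K(\mathcal B)\le C\,\Psi_K,
\]
where
\begin{equation}
\Psi_K=\frac{R^2}{sK+1/\beta}+\chi\beta s^2\delta^2+
\min\left\{s\sigma^2,\ \sigma R\sqrt{\frac{\beta sM}{\ln K}}+\frac{\beta s^2\delta^2M}{m^2}\right\}.
\label{psi}
\end{equation}
The lower bound uses instances of dimension at most $2M+2$.
\end{theorem}
\begin{proof}
See Appendices \ref{appB} and \ref{appC}.
\end{proof}

The logarithmic term has the following interpretation. To reach a gap $\epsilon\ll s\sigma^2$ in the worst case, the accumulated scheduling noise must stay within about $\sqrt{\epsilon/\beta}$ for about $R^2/(s\epsilon)$ consecutive rounds. The noise normally leaves such a ball in about $\epsilon/(\beta s^2\sigma^2)$ rounds. Each further period of that length spent inside the ball has probability $e^{-\Theta(M)}$. The waiting time is therefore $\exp(\Theta(M\beta R^2s\sigma^2/\epsilon^2))$, and equating it to $K$ gives the term. The decay stops because upload counts are integers and cannot be balanced arbitrarily well.

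\subsection{Unbounded Trajectories}
Every finite schedule occurs infinitely often, so one might expect the best model to reach order $\eta^2$ on every instance. The next theorem shows that this is false, and that even the constant $\frac12$ in Lemma \ref{standard} cannot be improved.

\begin{theorem}\label{forever}
Fix $M$, $m<M$, $\tau$, $\beta$, $R$, $0<\delta\le\beta R$ and $\rho\ge2\beta R$. Then
\begin{equation}
\lim_{\eta\to0}\frac{\mathsf H_\infty(\mathcal U)}{\eta\tau\sigma^2}=\lim_{\eta\to0}\frac{\mathsf A_\infty(\mathcal U)}{\eta\tau\sigma^2}=\frac12.
\label{half}
\end{equation}
Moreover, fix $\theta\in(0,\frac12)$. For every sufficiently small $\eta$ there is an instance in $\mathcal U$, of dimension $M+1$, with
\begin{equation}
\Prob\{f(\vec w_k)\ge\theta\,\eta\tau\sigma^2\text{ for all }k\ge0\}\ge1-p(\eta),
\label{allk}
\end{equation}
where $p(\eta)\to0$ faster than every power of $\eta$.
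\end{theorem}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

In the example, the noise moves the model along a valley that keeps widening. The favorable schedule needed to reach the bottom then grows in length, so quickly that the probabilities of all future opportunities have a small sum. The set of optimal models in the example is unbounded, and this is necessary.

\begin{corollary}\label{compact}
Suppose that Assumption \ref{as} holds, $\beta s\le\frac14$, $m<M$, and the set of minimizers of $F$ is bounded. Then, from any initial model, $\Delta_\infty\le C\beta s^2\delta^2(\chi+M/m^2)$ almost surely, where $C$ is universal.
\end{corollary}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\section{Comparison with the Existing Bound}
\subsection{The Error Floor}
As $K\to\infty$ with $\varphi$ fixed, the gap guaranteed by \cite[Theorem 3]{shi} tends to
\[
\sqrt{\frac{\rho h(\tau)+B(\Pi)}{\varphi s}}+\rho h(\tau)+B(\Pi),
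\]
where the drift term $h(\tau)$ and the sampling term $B(\Pi)$ are $O(\eta^2)$. Two adjustments are needed before the other parameters are compared. First, the distance in $\varphi$ should be squared, as in \cite{wang}, so that $\varphi$ has order $R^{-2}$. Second, the printed $B(\Pi)$ is too small. For $\tau=1$ and equal datasets it equals $\beta\eta^2\sigma^2/M$. Take losses equal to $\frac\beta2\norm{\vec w}^2-\delta\ip{\vec u_i}{\vec w}$ on a ball of radius $R$, with $\vec u_i$ as in \eqref{simplex}, and start from $\vec 0$. The quantity that $B(\Pi)$ should bound is then $\beta\eta^2\sigma^2/2$. We therefore read $B(\Pi)$ as having order $\beta s^2\sigma^2$. Our proofs use no result of \cite{shi}.

With this reading, the sampling part of the floor is of order $\sigma R\sqrt{\beta s}$. By Theorem \ref{main}, this expression does occur in the true answer, but multiplied by $\sqrt{M/\ln K}$ and capped at $s\sigma^2$. Table \ref{phases} shows the resulting phases.

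\begin{table}[!t]
\caption{Order of the Worst-Case Gap on $\mathcal B$ for $\tau=1$, $m<M$, Small $\eta$ and $K\ge1/(\beta\eta)$}
\label{phases}
\centering
\begin{tabular}{l l l}
\hline
\textbf{Phase} & \textbf{Gap} & \textbf{Ends at (up to constants)}\\
\hline
Descent & $R^2/(\eta K)$ & $K=R^2/(\eta^2\sigma^2)$\\
Plateau & $\eta\sigma^2$ & $\ln K=M\beta R^2/(\eta\sigma^2)$\\
Logarithmic decay & $\sigma R\sqrt{\beta\eta M/\ln K}$ & $\ln K=\sigma^2R^2m^4/(\beta\eta^3\delta^4M)$\\
Final floor & $\beta\eta^2\delta^2M/m^2$ & Never\\
\hline
\end{tabular}
\end{table}

\subsection{The Scheduling Objective}
If $K\ge\max\{2,1/(\beta s)\}$ and $s\sigma^2\ln K\le M\beta R^2$, then $\Psi_K$ is within a constant factor of
\begin{equation}
\frac{R^2\,t(m)}{sT}+\frac{M-m}{m(M-1)}\,s\delta^2+\chi\beta s^2\delta^2.
\label{objective}
\end{equation}
Hence, unless the time budget is exponentially large, \eqref{objective} is the worst-case trade-off between round latency and sampling noise under random scheduling. Neither keeping the best model nor using the reciprocal criterion improves it by more than a constant factor.

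\section{Conclusion}
In this paper, we have characterized the worst-case gap of the best global model for smooth convex FL with random scheduling and a fixed learning rate, in the range \eqref{range}. With bounded trajectories, the standard noise floor gives way after exponentially many rounds to a $1/\sqrt{\ln K}$ decay. Without that restriction, it can last forever, with its exact small-$\eta$ constant. Our results assume equal dataset sizes, exact local gradients and exact identification of the best model. Unequal datasets, mini-batch noise, and selection from the losses reported by the scheduled devices remain to be studied.

\appendices
\section{Proof of Lemma \ref{standard}}\label{appA}
We use two standard facts. For a convex $\beta$-smooth function and $\eta\le1/\beta$, a gradient step is nonexpansive and does not increase the function. A nonnegative $\beta$-smooth function $g$ satisfies $\norm{\nabla g}^2\le2\beta g$, so $\sqrt g$ is $\sqrt{\beta/2}$-Lipschitz.

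Take $\vec w^*=\vec0$ and fix a round $k$. Define \eqref{local} for all $M$ devices, and let $\bar{\vec w}_j$ be the mean of the $\vec w_{i,k}(j)$. Let $\vec v_j$ be the iterates of gradient descent on $F$ from $\vec w_{k-1}$. Nonexpansiveness gives $\norm{\vec w_{i,k}(j)-\vec v_j}\le j\eta\delta$. Hence
\[
V_j\triangleq\frac1M\sum_i\norm{\vec w_{i,k}(j)-\bar{\vec w}_j}^2\le(j\eta\delta)^2.
\]
Apply smoothness and convexity of $F_i$ at $\vec w_{i,k}(j)$, and average over $i$. For $j<\tau$,
\begin{align*}
f(\bar{\vec w}_{j+1})&\le\frac1\eta\ip{\bar{\vec w}_j-\bar{\vec w}_{j+1}}{\bar{\vec w}_{j+1}}+\frac\beta2\big(\norm{\bar{\vec w}_{j+1}-\bar{\vec w}_j}^2+V_j\big)\\
&\le\frac{\norm{\bar{\vec w}_j}^2-\norm{\bar{\vec w}_{j+1}}^2}{2\eta}+\frac{\chi\beta s^2\delta^2}2.
\end{align*}
Given the past, $\vec w_k$ has mean $\bar{\vec w}_\tau$ and variance $\frac{M-m}{m(M-1)}V_\tau\le s^2\sigma^2$. By telescoping, the average of $\E f(\bar{\vec w}_j)$ over $1\le j\le\tau$ and over the $K$ rounds is at most $\frac{R^2}{2sK}+\frac{s\sigma^2}2+\frac{\chi\beta s^2\delta^2}2$.

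If $\tau=1$, then $\sqrt{f(\vec w_k)}\le\sqrt{f(\bar{\vec w}_1)}+\sqrt{\beta/2}\,\norm{\vec w_k-\bar{\vec w}_1}$. If $\tau\ge2$, then $\norm{\vec w_k-\vec v_\tau}\le s\delta$, $f(\vec v_\tau)\le f(\vec v_j)$ and $\norm{\vec v_j-\bar{\vec w}_j}\le s\delta$ give $\sqrt{f(\vec w_k)}\le\sqrt{f(\bar{\vec w}_j)}+\sqrt{2\beta}\,s\delta$ for every $j$. Minkowski's inequality completes the proof.

\section{Proof of the Upper Bound in Theorem \ref{main} and of Corollary \ref{compact}}\label{appB}
Let $\vec S_k\in\mathbb R^M$ be the vector of centered upload counts, with entries
\begin{equation}
S_{i,k}=\sum_{l=1}^k\Big(\mathbb I\{i\in\Pi_l\}-\frac mM\Big).
\label{counts}
\end{equation}
Its entries sum to zero. We first bound the probability of a favorable window.

\begin{lemma}\label{window}
Suppose that Assumption \ref{as} holds, $\beta s\le\frac14$, $m<M$ and $\norm{\vec w_0-\vec w^*}\le R$. For every integer $N\ge1$ and $\gamma\in(0,\frac12]$, with probability at least $\frac14e^{-2Nm'\gamma^2}$,
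\begin{equation}
\min_{0\le k<N}f(\vec w_k)\le\frac{16R^2}{sN}+48\chi\beta s^2\delta^2+\frac{2880\,\beta s^2\delta^2M}{m^2\gamma^2}.
\label{lucky}
\end{equation}
\end{lemma}
\begin{proof}
\emph{1) A tilted schedule.} A uniform $m$-subset can be drawn as follows. Choose $m'$ disjoint pairs of devices uniformly, and schedule one device of each pair by a fair coin. Schedule all unpaired devices if $m>M/2$, and none otherwise. Define a law $\mathbb Q$ by changing the coins: within a pair, the device with fewer past uploads is chosen with probability $(1+\gamma)/2$, and ties are broken fairly. Each coin has relative entropy at most $\gamma^2$. Over $N$ rounds, therefore,
\begin{equation}
\mathrm{KL}(\mathbb Q\Vert\Prob)\le Nm'\gamma^2.
\label{kl}
\end{equation}
All expectations in steps 2 and 3 are under $\mathbb Q$.

\emph{2) The counts stay balanced.} Put $p=m'/M$. Condition on the past, and let $\vec S$ be the current count vector and $\vec\xi$ its next increment. Then $|\xi_i|\le1$ and
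\[
\E\xi_i=\frac{\gamma p}{M-1}\sum_j\operatorname{sign}(S_j-S_i),\qquad\E\xi_i^2\le\E|\xi_i|\le3p.
\]
In particular, each device is scheduled with conditional probability at least $m/(2M)$. Since $\big|a|a|-b|b|\big|\ge(a-b)^2/2$ and $\sum_{i<j}(S_i-S_j)^2=M\norm{\vec S}^2$,
\[
\sum_iS_i|S_i|\,\E\xi_i=-\frac{\gamma p}{M-1}\sum_{i<j}\big|S_i|S_i|-S_j|S_j|\big|\le-\frac{\gamma p}2\norm{\vec S}^2.
\]
Taylor's theorem gives $|a+\xi|^3\le|a|^3+3a|a|\xi+3(|a|+1)\xi^2$ for $|\xi|\le1$. The expected increment of $\sum_i|S_i|^3$ is thus at most
\[
-\frac{3\gamma p}2\norm{\vec S}^2+9p\sum_i(|S_i|+1)\le-\gamma p\norm{\vec S}^2+\frac{45pM}\gamma.
\]
Summing over the rounds yields
\begin{equation}
\frac1N\sum_{k<N}\E\norm{\vec S_k}^2\le\frac{45M}{\gamma^2}.
\label{balanced}
\end{equation}

\emph{3) Balanced counts give a small gap.} Take $\vec w^*=\vec0$, and set $\vec g_i=\nabla F_i(\vec0)$ and $f_i(\vec w)=F_i(\vec w)-F_i(\vec0)-\ip{\vec g_i}{\vec w}$. Then $\sum_i\vec g_i=\vec0$, $\norm{\vec g_i}\le\delta$, $0\le f_i(\vec w)\le\frac\beta2\norm{\vec w}^2$, and the mean of the $f_i$ is $f$. Define $\vec z_k=-\frac sm\sum_iS_{i,k}\vec g_i$. The entries of $\vec S_k$ are exchangeable and sum to zero, so
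\begin{equation}
\E\norm{\vec z_k}^2=\frac{s^2}{m^2}\,\frac{\E\norm{\vec S_k}^2}{M-1}\sum_i\norm{\vec g_i}^2\le\frac{2s^2\delta^2}{m^2}\E\norm{\vec S_k}^2.
\label{zk}
\end{equation}
In round $k$, compare $\vec w=\vec w_{i,k}(j)$ with $\vec z=\vec z_{k-1}-j\eta\vec g_i$. One local step changes $\vec w-\vec z$ by $-\eta\nabla f_i(\vec w)$. By convexity, it changes $\norm{\vec w-\vec z}^2$ by at most
\[
-2\eta\big(f_i(\vec w)-f_i(\vec z)\big)+2\eta^2\beta f_i(\vec w)\le-\eta f_i(\vec w)+2\eta\beta\big(\norm{\vec z_{k-1}}^2+\chi s^2\delta^2\big).
\]
By nonexpansiveness, the lengths of the local steps do not increase. Hence $\norm{\vec w-\vec w_{k-1}}\le s\big(\delta+\sqrt{2\beta f_i(\vec w_{k-1})}\big)$, and
\[
\sqrt{f_i(\vec w)}\ge(1-\beta s)\sqrt{f_i(\vec w_{k-1})}-\sqrt{\beta/2}\,s\delta.
\]
It follows that $f_i(\vec w)\ge\frac14f_i(\vec w_{k-1})-\frac12\chi\beta s^2\delta^2$, where for $\tau=1$ we use $\vec w=\vec w_{k-1}$. Sum over $j<\tau$, average over $i\in\Pi_k$, and use convexity of the squared norm:
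\[
\norm{\vec w_k-\vec z_k}^2\le\norm{\vec w_{k-1}-\vec z_{k-1}}^2-\frac s{4m}\sum_{i\in\Pi_k}f_i(\vec w_{k-1})+2\beta s\norm{\vec z_{k-1}}^2+3\chi\beta s^3\delta^2.
\]
Because $f_i\ge0$, the subtracted term has conditional mean at least $\frac s8f(\vec w_{k-1})$. Telescoping with \eqref{balanced} and \eqref{zk} shows that $\frac1N\sum_{k<N}\E f(\vec w_k)$ is at most half the right-hand side of \eqref{lucky}. So the event $E$ in \eqref{lucky} has $\mathbb Q(E)\ge\frac12$.

\emph{4) Change of measure.} Data processing gives $\mathrm{KL}(\mathbb Q\Vert\Prob)\ge\mathbb Q(E)\ln(1/\Prob(E))-\ln2$. The lemma follows from \eqref{kl}.
\end{proof}

We now prove the upper bound. On $\mathcal B$ we have $\Delta_K\le\beta R^2/2$. Put
\[
\epsilon=\sigma R\sqrt{\beta sM/\ln K}+\beta s^2\delta^2M/m^2.
\]
If $\epsilon\ge s\sigma^2/4$, this observation and Lemma \ref{standard} give $\E\Delta_K\le C\Psi_K$.

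Suppose that $\epsilon<s\sigma^2/4$. Then $m<M$, and \eqref{sigma} implies $\beta s<\frac14$. With $u=\beta R^2/\epsilon$ and $\sigma\le\beta R$, we obtain
\[
u\ge\frac4{\beta s}\ge16,\qquad\ln K\ge\frac{M\beta R^2s\sigma^2}{\epsilon^2}\ge8u.
\]
Choose $N=\lceil R^2/(s\epsilon)\rceil$ and $\gamma^2=\beta s^2\delta^2M/(16m^2\epsilon)$. Then $N\le2R^2/(s\epsilon)\le u^2$ and $\gamma\le\frac14$. By \eqref{sigma},
\[
Nm'\gamma^2\le\frac{M\beta R^2s\sigma^2}{4\epsilon^2}\le\frac{\ln K}4.
\]
Split $\vec w_1,\dots,\vec w_K$ into $\lfloor K/N\rfloor$ consecutive windows of length $N$, ignoring the remainder. Each starts within distance $R$ of $\vec w^*$. By Lemma \ref{window}, each contains a model with gap at most $C(\epsilon+\chi\beta s^2\delta^2)$ with conditional probability at least $1/(4\sqrt K)$. All windows fail with probability at most $\exp(-\sqrt K/(8u^2))\le1/u$. Therefore $\E\Delta_K\le C(\epsilon+\chi\beta s^2\delta^2)+\epsilon/2$, which proves the upper bound.

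For Corollary \ref{compact}, Lemma \ref{standard} and Markov's inequality provide a fixed sublevel set of $f$ with the following property. From any model, the run enters it within finitely many rounds with probability at least $\frac12$. Hence it is visited infinitely often, almost surely. The set is bounded, because $f$ is convex and its set of minimizers is bounded. Apply Lemma \ref{window} at visits at least $N$ rounds apart, with $R$ the radius of this set about $\vec w^*$, $\gamma=\frac12$, and $N$ so large that $R^2/(sN)\le\beta s^2\delta^2M/m^2$. Each attempt succeeds with conditional probability bounded away from zero, so one succeeds almost surely.

\section{Proof of the Lower Bound in Theorem \ref{main}}\label{appC}
We first show that balanced counts are exponentially unlikely in $M$.

\begin{lemma}\label{smallball}
For $m<M$ and $n\ge1$, the counts \eqref{counts} satisfy $\Prob\{\norm{\vec S_n}^2\le nm'/8\}\le e^{-M/64}$. This probability is zero if $nm'\le M/2$.
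\end{lemma}
\begin{proof}
Replacing each $\Pi_k$ by its complement changes only the sign of $\vec S_n$, so assume $m=m'$. We have
\[
\norm{\vec S_k}^2\ge\norm{\vec S_{k-1}}^2+2\sum_{i\in\Pi_k}S_{i,k-1}+\frac m2.
\]
By \cite[Theorem 4]{hoeffding}, the mean of a continuous convex function of a sample sum is no larger without replacement than with replacement. Let $0<\lambda\le M/(8nm)$ and $k\le n$. Since $S_{i,k-1}\ge-nm/M$ and $e^a\le1+a+a^2$ for $a\le1$, conditionally on the past,
\[
\E\exp\Big(-2\lambda\sum_{i\in\Pi_k}S_{i,k-1}\Big)\le\Big(\frac1M\sum_ie^{-2\lambda S_{i,k-1}}\Big)^m\le\exp\Big(\frac{4m\lambda^2}M\norm{\vec S_{k-1}}^2\Big).
\]
Set $\lambda_n=M/(8nm)$ and $\lambda_{k-1}=\lambda_k-4m\lambda_k^2/M$. All $\lambda_k$ lie in $[\lambda_n/2,\lambda_n]$, and
\[
\E e^{-\lambda_k\norm{\vec S_k}^2}\le e^{-\lambda_km/2}\,\E e^{-\lambda_{k-1}\norm{\vec S_{k-1}}^2}.
\]
Thus $\E e^{-\lambda_n\norm{\vec S_n}^2}\le e^{-M/32}$, and Markov's inequality gives the first claim. The upload counts are integers with sum $nm$, so $\norm{\vec S_n}^2\ge nm-(nm)^2/M$. This gives the second claim.
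\end{proof}

Our examples use the unit vectors
\begin{equation}
\vec u_i=\sqrt{\tfrac M{M-1}}\big(\vec e_i-\tfrac1M\vec1\big),\qquad\text{for which}\quad\sum_i\vec u_i=\vec0,\quad\Big\lVert\frac\delta m\sum_{i\in\Pi}\vec u_i\Big\rVert=\sigma\ \text{ if }|\Pi|=m.
\label{simplex}
\end{equation}

\begin{lemma}\label{hard}
There are universal constants $c_1,c_2>0$ with the following property. Assume \eqref{range} and let $\epsilon>0$. In each case below there is an instance of dimension $M+1$, with divergence $\delta/36$ and Lipschitz constant at most $\beta R$, whose models always stay within $2R/3$ of a minimizer.
\begin{enumerate}
\item If $\tau\ge2$ and $\epsilon\le c_1\beta s^2\delta^2$, then $\Delta_\infty\ge\epsilon$ always.
\item If $\epsilon\le c_1s\sigma^2$, then $\Prob\{\Delta_K<\epsilon\}\le2K\exp(-c_2M\beta R^2s\sigma^2/\epsilon^2)$ for all $K$.
\item If $\epsilon\le c_1\min\{s\sigma^2,\beta s^2\delta^2M/m^2\}$, then $\Delta_\infty\ge\epsilon$ always.
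\end{enumerate}
\end{lemma}
\begin{proof}
\emph{1) Construction.} Set
\[
A=2^{16},\quad R_0=\frac R9,\quad\delta_0=\frac\delta{36},\quad\sigma_0=\frac\sigma{36},\quad\Lambda=8\epsilon,\quad r^2=\frac{10A\Lambda}\beta,\quad b=\frac{A\Lambda}r=\frac{\beta r}{10}.
\]
Then $\sigma_0\le\delta_0\le\beta R_0/4$. In all cases $\epsilon\le c_1\beta R^2$, so $r\le R_0/1000$ for small $c_1$. Let $H(0)=0$ and $H'(a)=\min\{1,\max\{a,0\}\}$, and let $V(\vec x)=\sqrt{1+\norm{\vec x}^2/r^2}-1$. For $\vec w=(\vec x,y)\in\mathbb R^M\times\mathbb R$, define
\[
G(\vec w)=\Lambda\Big[H\Big(\frac y{R_0}\Big)+AH\Big(V(\vec x)-\frac y{R_0}\Big)+AH\Big(\frac y{R_0}-3\Big)\Big]+2\delta_0R_0H\Big(\frac{\norm{\vec x}}{R_0}-1\Big).
\]
Take $F_i=G-\delta_0\ip{\vec u_i}{\vec x}$ and $\vec w_0=(\vec0,R_0)$. The first term of $G$ pulls $y$ down, and the second pushes it up when $\vec x$ is large. The last two terms only keep the model bounded.

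The function $F=G$ is convex with minimum $G(\vec0)=0$. Its smoothness is at most $5A\Lambda/r^2+2\delta_0/R_0\le\beta$. Also,
\begin{equation}
y\ge R_0/2\quad\Longrightarrow\quad f(\vec w)\ge\epsilon.
\label{ygap}
\end{equation}
We have $\norm{\nabla_{\vec x}G}\le b+2\delta_0$ everywhere, and $\norm{\nabla_{\vec x}G}\le b$ if $\norm{\vec x}\le R_0$. Further, $|\partial_yG|\le2A\Lambda/R_0$, so $y$ moves by at most $R_0/10$ within a round. These bounds also give the Lipschitz claim.

To check boundedness, write $\nabla_{\vec x}G=\lambda(\vec w)\vec x$ with $0\le\lambda\le\beta$. If $\norm{\vec x}\ge2R_0$, then $\lambda\norm{\vec x}\ge2\delta_0$, and a local step does not increase $\norm{\vec x}$. Otherwise the increase is at most $\eta\delta_0\le R_0/4$. Similarly, $\partial_yG\ge0$ for $y\ge4R_0$ and $\partial_yG\le0$ for $y\le0$. Local steps and averaging therefore preserve $\norm{\vec x}\le3R_0$ and $-R_0\le y\le5R_0$. Hence $\norm{\vec w_k}\le6R_0=2R/3$.

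\emph{2) Rounds that raise $y$.} Consider a round that starts with $y\le R_0$. Each local step lowers $y$ by at most $\eta\Lambda/R_0$. A step taken at $\norm{\vec x}\ge4r$ has $V(\vec x)-y/R_0\ge1$, and so raises $y$ by at least $(A-1)\eta\Lambda/R_0$. Call the round \emph{active} if every scheduled device takes at least a quarter of its steps at $\norm{\vec x}\ge4r$. Then
\begin{equation}
y_k-y_{k-1}\ge\frac{s\Lambda}{R_0}\Big(\frac A4\,\mathbb I\{\text{round $k$ is active}\}-1\Big).
\label{yrise}
\end{equation}

If $\tau\ge2$ and $s\delta_0\ge64r$, every round is active. Indeed, once a local iterate of device $i$ has $\norm{\vec x}<4r$, its later iterates in that round have $\norm{\vec x}\le4r+s(\delta_0+b)<R_0$. Each further step then raises $\ip{\vec u_i}{\vec x}$ by at least $\eta(\delta_0-b)\ge\eta\delta_0/2$. So at most $1+16r/(\eta\delta_0)\le3\tau/4$ steps are taken at $\norm{\vec x}<4r$. In case 1, $s\delta_0\ge64r$ holds for small $c_1$. Thus $y_k\ge0.9R_0$ for all $k$, and \eqref{ygap} proves case 1.

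In general, call a global model \emph{far} if $\norm{\vec x}\ge200r$. A round that starts at a far model is active. This is immediate for $\tau=1$, and was just shown for $\tau\ge2$ and $s\delta_0\ge64r$. In the remaining situation, $\vec x$ moves by at most $s(3\delta_0+b)<193r$ within the round.

\emph{3) Quiet blocks.} From now on $\epsilon\le c_1s\sigma^2$, so $m<M$. Let
\[
n=\Big\lceil\frac{8(401r)^2}{s^2\sigma_0^2}\Big\rceil,\qquad J=\Big\lfloor\frac{0.4R_0^2}{s\Lambda n}\Big\rfloor.
\]
For small $c_1$, we have $n\beta s\le2$ and $J\ge4$. Call the block of rounds $t+1,\dots,t+n$ \emph{quiet} if $\norm{\vec S_{t+n}-\vec S_t}^2\le nm'/8$. We claim that the block is quiet whenever neither $\vec w_t$ nor $\vec w_{t+n}$ is far.

By \eqref{simplex} and induction over the steps, all local iterates in such a block satisfy
\[
\norm{\vec x}\le200r+ns(\sigma_0+b)+s(\delta_0+b)<R_0.
\]
The total contribution of $\nabla_{\vec x}G$ to $\vec x_{t+n}-\vec x_t$ therefore has norm at most $nsb\le r/5$. The rest of this difference is $\frac{s\delta_0}m\sqrt{\frac M{M-1}}(\vec S_{t+n}-\vec S_t)$, which must have norm below $401r$. If the block were not quiet, its squared norm would exceed $ns^2\sigma_0^2/8\ge(401r)^2$, because $m'M\ge m(M-m)$. This proves the claim.

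\emph{4) A small gap needs many quiet blocks.} Suppose that $y_k<R_0/2$ for some $k\le K$. Let $k_0<k$ be the last earlier index with $y_{k_0}\ge R_0$. The $N'=k-k_0-1$ rounds $k_0+2,\dots,k$ all start below $R_0$, and together they lower $y$ by at least $0.4R_0$. By \eqref{yrise}, $N'\ge Jn$, and at most $4N'/A$ of them are active. Disjoint windows of $Jn$ rounds cover at least half of these rounds. Hence, for some $0\le t<K$, the following event occurs:
\[
E_t:\quad\text{at most }2^{-13}Jn\text{ of the models }\vec w_t,\dots,\vec w_{t+Jn-1}\text{ are far}.
\]
Split these indices into $n$ residue classes modulo $n$. Each class has $J$ indices, which delimit $J-1$ disjoint blocks. On $E_t$, at least half of the classes contain at most $2^{-12}J$ far models. By step 3, each such class has at most $2^{-11}J$ blocks that are not quiet, and so at least $J/2$ quiet blocks.

For a fixed class, the blocks are independent. There are at most $(2^{11}e)^{2^{-11}J}\le e^{J/128}$ choices for the exceptional blocks. By Lemma \ref{smallball}, the class has the stated property with probability at most $e^{J/128}e^{-MJ/128}\le e^{-MJ/256}$. Markov's inequality for the number of such classes, and a union bound over $t$, give
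\begin{equation}
\Prob\{\Delta_K<\epsilon\}\le2Ke^{-MJ/256}.
\label{tail}
\end{equation}
If $nm'\le M/2$, no block is quiet, and $\Delta_\infty\ge\epsilon$ always. This covers $n=1$. If $n\ge2$, then $n\le C\epsilon/(\beta s^2\sigma^2)$ for a universal $C$. So $J$ is at least a universal multiple of $\beta R^2s\sigma^2/\epsilon^2$, and \eqref{tail} proves case 2. In case 3, the same bound on $n$ and \eqref{sigma} give $nm'\le2Cc_1M\le M/2$ for small $c_1$.
\end{proof}

To prove the lower bound, it suffices to match each of the three terms of \eqref{psi} separately.

For the first term, let $\lambda=1/(2sK+2/\beta)$. Give all devices the scalar loss that equals $\lambda w^2/2$ on $[-R,R]$ and is continued by its tangents, and let $w_0=R$. Then $w_k=(1-\eta\lambda)^{\tau k}R\ge R/2$ for $k\le K$, so $\Delta_K\ge\lambda R^2/8$. The second term is case 1 of Lemma \ref{hard}.

For the third term, assume $\sigma>0$. With $c_3=\min\{c_1,\sqrt{c_2/3}\}$, put
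\[
\epsilon_1=c_3\min\Big\{s\sigma^2,\ \sigma R\sqrt{\frac{\beta sM}{\ln K}}\Big\},\qquad\epsilon_2=c_1\min\Big\{s\sigma^2,\ \frac{\beta s^2\delta^2M}{m^2}\Big\}\ge c_1\beta s^2\sigma^2.
\]
Place the instances of case 2 for $\epsilon_1$ and of case 3 for $\epsilon_2$ on separate coordinates, and add their losses. The result belongs to $\mathcal B$, and $\Delta_K\ge\epsilon_2$ always. Since $\sigma\le\beta R$,
\[
\frac{c_2M\beta R^2s\sigma^2}{\epsilon_1^2}\ge3\max\Big\{\ln K,\frac1{\beta s}\Big\}.
\]
As $2K\le K^2$, this gives $\Prob\{\Delta_K<\epsilon_1\}\le e^{-1/(\beta s)}\le\beta s$. Therefore
\[
\E\Big\{\frac1{\Delta_K}\Big\}\le\min\Big\{\frac1{\epsilon_2},\ \frac1{\epsilon_1}+\frac{\beta s}{\epsilon_2}\Big\}\le\min\Big\{\frac1{\epsilon_2},\frac2{\epsilon_1}\Big\}.
\]
The third term of \eqref{psi} is at most $\epsilon_1/c_3+\epsilon_2/c_1$, which completes the proof.

\section{Proof of Theorem \ref{forever}}\label{appD}
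Letting $K\to\infty$ in Lemma \ref{standard} gives $\mathsf A_\infty(\mathcal U)\le(\frac12+o(1))s\sigma^2$. We next prove \eqref{allk}, and then deduce \eqref{half}. In this appendix, positive constants $c$ and implied constants may depend on the fixed parameters and on $\theta$.

\emph{1) Normalization.} Measure losses in units of $s\sigma^2$ and distances in units of $\sqrt{s\sigma^2/\beta}$. This replaces $s$ by $\beta s$. Keeping the same symbols for the rescaled quantities, we have
\[
\beta=1,\qquad s\sigma^2=1,\qquad s\to0,\qquad R=\Theta(s^{-1/2}),\qquad\delta\le R.
\]
We must keep the gap at least $\theta$. Fix $\theta_1\in(\theta,\frac12)$, and then $\alpha\in(0,1)$, $q\in(1,2)$ and $\kappa\in(0,1)$ with
\begin{equation}
\frac{\alpha(1-\kappa)}{2(1+\kappa)}>q\theta_1.
\label{margin}
\end{equation}
This holds when $\alpha$ and $q$ are close to $1$ and $\kappa$ is small.

\emph{2) Construction.} Let $\vec w=(\vec x,y,z)$, where $\vec x$ lies in the $(M-1)$-dimensional span of the $\vec u_i$, and write $a_+=\max\{a,0\}$. Let $\ell(y)=(1+y)^\alpha$ for $y\ge0$ and $\ell(y)=1+\alpha y$ for $y<0$. Define
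\[
P(y,z)=(y_+^q+|z|^q)^{1/q}-z,\qquad G_0(\vec w)=\big(\norm{\vec x}-\ell(y)\big)_++P(y,z).
\]
Since $\ell$ is concave, $G_0$ is convex. It is also nonnegative and $4$-Lipschitz, and it vanishes at $(\vec0,0,z)$ for $z\ge0$. Let
\[
G(\vec w)=\min_{\vec v}\big\{G_0(\vec v)+\tfrac12\norm{\vec v-\vec w}^2\big\}
\]
be its Moreau envelope. We use the standard properties that $G$ is convex, $1$-smooth and $4$-Lipschitz, with the same minimum and minimizers as $G_0$. Moreover, the minimizing point $\hat{\vec w}$ satisfies $\norm{\hat{\vec w}-\vec w}\le4$, $\nabla G(\vec w)\in\partial G_0(\hat{\vec w})$ and $G(\vec w)\ge G_0(\hat{\vec w})$.

Take $F_i=G-\delta\ip{\vec u_i}{\vec x}$. Define the curve
\[
Y(z)=(q\theta_1)^{1/q}z^{1-1/q},
\]
and start at $\vec w_0=(\vec0,R,z_0)$, where $Y(z_0)=R$. The minimizer $(\vec0,0,z_0)$ is at distance $R$, and $4+\delta\le2R$ for small $s$. So the instance belongs to $\mathcal U$. For small $s$, each round has the form
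\begin{equation}
\vec w_k=\vec w_{k-1}+(\vec\zeta_k,0,0)-s\vec d_k,\qquad\vec\zeta_k=\frac{s\delta}m\sum_{i\in\Pi_k}\vec u_i,
\label{round}
\end{equation}
where $\vec d_k$ is an average of subgradients of $G_0$ at points within distance $5$ of $\vec w_{k-1}$. The $\vec\zeta_k$ are independent with mean zero, and $\norm{\vec\zeta_k}^2=s$ by \eqref{simplex}. The coordinate $z_k$ never decreases.

\emph{3) Estimates near the curve.} All $o(1)$ terms below are uniform over $z\ge z_0$ as $s\to0$. In this range $Y(z)\to\infty$ and $Y(z)/z\to0$. For $y=(1+o(1))Y(z)$, direct expansion gives
\[
P=\theta_1+o(1),\qquad\partial_yP=\frac{q\theta_1+o(1)}{Y(z)},\qquad-\partial_zP=\frac{(q-1)\theta_1+o(1)}z.
\]
These three functions are nonnegative and nondecreasing in $y$. Hence, at all points within distance $5$ of $(\vec x,y,z)$,
\begin{align}
P\ge\theta,\quad-\partial_zP\ge c/z&\qquad\text{if }y\ge Y(z)-Y(z)^\alpha,\label{above}\\
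\partial_yP\le\frac{q\theta_1+o(1)}{Y(z)},\quad-\partial_zP\le1/z&\qquad\text{if }y\le Y(z).\label{below}
\end{align}

An \emph{excursion} is a maximal run of consecutive indices $k$ with $y_k<Y(z_k)$. For an excursion starting at $t\ge1$, put $L=Y(z_t)$ and $n=\lceil L^{1+\alpha}/s\rceil$. Call it \emph{long} if it contains $t,\dots,t+n$. At its start, $y_t\ge L-8s$. By \eqref{below}, each round that starts in the excursion lowers $y$ by at most $(q\theta_1+o(1))s/L$ and raises $Y(z)$ by $O(sY(z)/z^2)=o(s/L)$. Since $q\theta_1<\frac12$, every index $k\le t+n$ in the excursion satisfies
\begin{equation}
Y(z_k)=L+o(L^\alpha),\qquad Y(z_k)-L^\alpha\le y_k<Y(z_k).
\label{band}
\end{equation}
If no excursion is long, then \eqref{above} applies at every index, and $f(\vec w_k)\ge\theta$ for all $k$.

\emph{4) A long excursion is unlikely.} Condition on the history up to the start $t$ of an excursion, and put $a=(1+\kappa)L^\alpha$. Let $\psi(\vec x)$ be the radial function with $\psi(\vec0)=0$ whose derivative at radius $v$ is $2\min\{v,(2a-v)_+\}$. Then $\psi(\vec x)=\norm{\vec x}^2$ for $\norm{\vec x}\le a$. Also, $\psi$ is $2$-smooth and $2a$-Lipschitz, and $0\le\psi\le2a^2$. The martingale sum
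\[
X=\sum_{k=t+1}^{t+n}\ip{\nabla\psi(\vec x_{k-1})}{\vec\zeta_k}
\]
has increments bounded by $2a\sqrt s$. The Azuma--Hoeffding inequality gives
\begin{equation}
\Prob\{X<-\kappa ns\}\le\exp\Big(-\frac{\kappa^2ns}{8a^2}\Big)\le\exp(-cL^{1-\alpha}).
\label{azuma}
\end{equation}
We show that the excursion cannot be long if $X\ge-\kappa ns$.

Suppose that it is long. By \eqref{band}, at all points used in \eqref{round} for $t<k\le t+n$, we have $\ell(y)=(1+o(1))L^\alpha$ and $\ell'(y)=(\alpha+o(1))L^{\alpha-1}$. At such a point, a subgradient of $(\norm{\vec x}-\ell(y))_+$ in $(\vec x,y)$ has the form $\nu\cdot(\vec e,-\ell'(y))$, with $\norm{\vec e}\le1$ and $\nu\in[0,1]$. Here $\nu=1$ if $\norm{\vec x}>\ell(y)$. Let $\nu_k$ be the average of these weights in $\vec d_k$. Then $\norm{\vec x_k-\vec x_{k-1}-\vec\zeta_k}\le s\nu_k$, and
\begin{equation}
y_k-y_{k-1}\ge\frac sL\Big[(\alpha-o(1))L^\alpha\nu_k-q\theta_1-o(1)\Big].
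\label{push}
\end{equation}
Consider the remainder $\psi(\vec x_{k-1}+\vec\zeta_k)-\psi(\vec x_{k-1})-\ip{\nabla\psi(\vec x_{k-1})}{\vec\zeta_k}$. It equals $s$ if $\norm{\vec x_{k-1}}\le a-1$. Otherwise it is at least $-s$, and $\nu_k=1$ because $a-6>\ell(y)$ at all the points used. In both cases,
\[
\psi(\vec x_k)-\psi(\vec x_{k-1})\ge\ip{\nabla\psi(\vec x_{k-1})}{\vec\zeta_k}+s-(2a+2)s\nu_k.
\]
Sum over $k$, and use $X\ge-\kappa ns$ and $a^2=o(ns)$, to obtain
\[
\sum_{k=t+1}^{t+n}s\nu_k\ge\frac{(1-\kappa)ns-2a^2}{2a+2}=\frac{1-\kappa-o(1)}{2(1+\kappa)}\cdot\frac{ns}{L^\alpha}.
\]
By \eqref{push} and \eqref{margin}, $y_{t+n}\ge y_t+cL^\alpha\ge L-8s+cL^\alpha$. This contradicts \eqref{band}. So \eqref{azuma} bounds the conditional probability that the excursion is long.

\emph{5) Summing over all time.} Suppose that no long excursion starts before $t$. Then \eqref{above} applies at all earlier indices, so $z_t^2\ge z_0^2+cst$. It follows that
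\[
Y(z_t)\ge\max\{R,\ c(st)^{(q-1)/(2q)}\}.
\]
Let $\mu=(1-\alpha)(q-1)/(2q)>0$. Summing over the start of the first long excursion yields
\[
\Prob\{\text{some excursion is long}\}\le e^{-cR^{1-\alpha}}\sum_{t\ge1}e^{-c(st)^\mu}=O\big(s^{-1}e^{-cR^{1-\alpha}}\big).
\]
Since $R=\Theta(s^{-1/2})$, this tends to zero faster than every power of $s$. This proves \eqref{allk}.

\emph{6) The reciprocal criterion.} Return to the original units and fix $\lambda\in(0,1)$. Build the instance above with $\delta$ and $R$ multiplied by $\sqrt{1-\lambda^2}$. On separate coordinates, add the instance of case 3 of Lemma \ref{hard} with $\delta$ and $R$ multiplied by $\lambda$. The sum belongs to $\mathcal U$, and it always has $\Delta_\infty\ge c_1\lambda^2\beta s^2\sigma^2$. Hence
\[
\E\Big\{\frac1{\Delta_\infty}\Big\}\le\frac1{(1-\lambda^2)\theta s\sigma^2}+\frac{p(\eta)}{c_1\lambda^2\beta s^2\sigma^2}=\frac{1+o(1)}{(1-\lambda^2)\theta s\sigma^2}.
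\]
Letting $\lambda\to0$ and $\theta\to\frac12$ gives $\liminf_{\eta\to0}\mathsf H_\infty(\mathcal U)/(s\sigma^2)\ge\frac12$. Together with $\mathsf H_\infty\le\mathsf A_\infty$ and the upper bound, this proves \eqref{half}.

\end{document}
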